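# A Gauss–Markov Bound for $\ell_1$-Regularized Minimization with Applications to Low-Noise, Rotation-Invariant Compressed Sensing

Claude

*Autonomous unpublished manuscript*

### Abstract

A sparse signal $x_s$, observed as $b=A(x_s+\epsilon_1)+\epsilon_2$ with Gaussian noise, is estimated by solving
$$\min\ \|x\|_1+\mu\,\ell(Ax-b).$$
Hale, Yin and Zhang take $\ell$ to be the squared residual weighted by the inverse noise covariance. We determine how far this choice can be improved when the law of $A$ is invariant under right rotations and $\ell$ depends on the data only through $AA^\top$. For quadratic $\ell$, we find the exact finite-dimensional law of the low-noise error of the $\ell_1$-constrained estimate, outside an event on which the weighting is irrelevant. Their weighting makes this error stochastically smallest.

We then let the dimensions grow proportionally, below the $\ell_1$ phase transition and under a spectral regularity condition. For signals whose nonzero entries are large relative to the noise, we prove an error bound from below for every convex $\ell$, simultaneously for all $\mu$. Their weighting attains the bound at a suitably tuned $\mu$. For Gaussian $A$, the bound is the larger root of an explicit quadratic. Their rule for $\mu$, in contrast, loses an unbounded factor as the signal becomes sparser.

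**Keywords:** $\ell_1$ regularization, noise folding, Gauss–Markov theorem, lower bound, compressed sensing.

# 1 Introduction

Recovering a sparse vector from noisy measurements requires a term that promotes sparsity and a term that measures the fit to the data. In linear regression the best quadratic measure of fit is known: by Aitken's form of the Gauss–Markov theorem [1], the residual should be weighted by the inverse noise covariance. That theorem concerns linear unbiased estimates. An $\ell_1$-regularized estimate is neither linear nor unbiased, and the weighting affects which variables it selects. A different weighting, or a non-quadratic term, might therefore do better.

## 1.1 Weighted Residuals and Compressed Sensing

Let $x_s\in\mathbb R^n$ have exactly $k$ nonzero entries, $1\le k<n$, and let $A\in\mathbb R^{m\times n}$ with $m<n$. In their paper on fixed-point continuation, Hale, Yin and Zhang [11, Section 7] use the model
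$$b=A(x_s+\epsilon_1)+\epsilon_2,\qquad \epsilon_1\sim N(0,\sigma_1^2I),\quad \epsilon_2\sim N(0,\sigma_2^2I). \tag{1}$$
Given $A$, the total noise $\epsilon:=b-Ax_s$ has covariance $\Sigma:=\sigma_1^2AA^\top+\sigma_2^2I$. They solve
$$\min_x\ \|x\|_1+\frac\mu2\|Ax-b\|_M^2 \tag{2}$$
with $M=\Sigma^{-1}$ and with $\mu$ derived from a $\chi^2$ quantile. Because $\Sigma^{-1}$ is expensive to form, they also test a multiple of the identity. We compare these choices with all problems of the form
$$\min_x\ \|x\|_1+\mu\,\ell(Ax-b), \tag{3}$$
where $\ell$ is convex and may be designed with knowledge of $AA^\top$.

## 1.2 Approach and Main Results

Two questions guide this paper. Is any weighting better than $\Sigma^{-1}$? Can a general convex $\ell$ do better, if $\mu$ may be chosen with hindsight? For rotation-invariant $A$ and low noise, both answers are negative, in the following senses.

First, when $\mu$ is tuned so that $\|x\|_1=\|x_s\|_1$, the low-noise error solves a least squares problem over a cone. A symmetry argument shows that the law of the face containing its solution does not depend on $M$. This gives the exact law of the error in every dimension (Theorem 4.1) and a Gauss–Markov theorem for it (Corollary 4.1).

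Second, suppose that $m/n\to\delta<1$ and $k/n\to\kappa>0$, and that $\delta$ exceeds the $\ell_1$ recovery threshold $d=d(\kappa)$. Under a regularity condition on the spectrum of $AA^\top$, we identify a constant $R^*$ with two properties.

- For any $R_0<R^*$, if the nonzero entries of $x_s$ exceed a sufficiently large constant, then with probability tending to one no $\mu$ gives squared error below $R_0n$. This holds for every convex $\ell$ determined by $AA^\top$ (Theorem 4.2).
- If those entries are much larger than $\sqrt{\log n}$, then $M=\Sigma^{-1}$ with the tuning above gives squared error $(R^*+o(1))n$ (Theorem 4.3).

When $A$ has independent $N(0,1/n)$ entries, $R^*$ is the larger root of
$$\big((\delta-d)R-d(1-d)\sigma_1^2\big)\big(R-d\sigma_1^2\big)=d\sigma_2^2R. \tag{4}$$
With the same tuning, using $M=I$ adds exactly the smaller root.

## 1.3 Several Related Results

The value $R^*$ is known to be attained in two special cases. For $\sigma_1=0$ and Gaussian $A$, it is the noise sensitivity of Donoho, Maleki and Montanari [9], established rigorously in [4, 19, 17]. For random $A$ with orthonormal rows, it is due to Thrampoulidis and Hassibi [23]; the case $\sigma_2=0$ reduces to theirs. The amplification of $\epsilon_1$ was studied under the name *noise folding* by Arias-Castro and Eldar [3]. The matter at issue here is whether another data-fitting term can go below these values.

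General convex losses are analyzed in [22], and optimal separable losses are studied without regularization in [5] and with ridge regularization in [20]. In those works the loss and the noise are independent of a Gaussian matrix $A$, whereas here both depend on $A$. Error formulas for given separable losses and rotation-invariant matrices appear in [10, 13]. Celentano and Montanari [7] prove lower bounds over convex *penalties* with the squared loss fixed. Reweighting the residual can help with a different goal, variable selection [12, 16].

To our knowledge, the exact law and the lower bound over all convex losses determined by $AA^\top$ are new, even when $\sigma_1=0$. The lower bound needs no separability, smoothness or conditioning of the loss.

Our proofs borrow several ideas. The decomposition over faces comes from the theory of conic intrinsic volumes [2, 15]. Comparison with a problem that has a ridge term centered at the true signal is used in [7], and Fisher information bounds are used in [5, 20]. The iteration in Section 5 is a stationary form of orthogonal, or vector, approximate message passing [14, 18, 21]. We analyze it by the conditioning method of [6, 18, 21] and use it as a proof device, as in [4, 10, 13].

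## 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm and $\|r\|_M^2=r^\top Mr$. For vectors of either length, $n$ or $m$, we put $|x|_n=\|x\|/\sqrt n$ and $\langle x,y\rangle_n=x^\top y/n$. The shrinkage operator is $s_\nu(y)=\operatorname{sgn}(y)\max\{|y|-\nu,0\}$, applied component-wise. Projection onto a closed convex set $K$ is $\Pi_K$. Throughout, $Z\sim N(0,1)$ and $\zeta\sim N(0,I_n)$ are independent of the data, and $h$ is the smallest magnitude of a nonzero entry of $x_s$.

Section 2 introduces the cone problem, and Section 3 studies two operators. The main results are stated in Section 4, and the lower bound is proved in Section 5. Section 6 applies the results to the choices made in [11], and Section 7 concludes.

# 2 Optimality and the Descent Cone

The following assumption is in force throughout.

**Assumption 1.** *The signal $x_s$ is deterministic, $A,\epsilon_1,\epsilon_2$ are independent, and $(\sigma_1,\sigma_2)\ne(0,0)$. The matrix $A$ has rank $m$ almost surely, and $AQ$ has the same law as $A$ for every orthogonal $Q$.*

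Gaussian matrices qualify, as do uniformly distributed matrices with orthonormal rows.

**Definition 1.** *A* weighting *is a positive definite matrix $M$, and a* loss *is a convex function $\ell:\mathbb R^m\to\mathbb R$. Each may depend measurably on $G:=AA^\top$, but not otherwise on $A$ or on the noise.*

Put
$$U=G^{-1/2}A,\qquad z=G^{-1/2}\epsilon,\qquad N=\sigma_1^2I+\sigma_2^2G^{-1},\qquad \varphi_n(v)=\tfrac1n\operatorname{tr}(vI+N)^{-1}. \tag{5}$$
Given $G$, we may regard $U$ as the first $m$ rows of a Haar-distributed orthogonal matrix $O$, and $z\sim N(0,N)$ is independent of $O$. Also $A^\top\Sigma^{-1}A=U^\top N^{-1}U$.

Let $\mathcal C=\partial\|x_s\|_1$ and $\psi(e)=\max_{\xi\in\mathcal C}\xi^\top e$. Then
$$\|x_s+e\|_1\ge\|x_s\|_1+\psi(e),\quad\text{with equality if }\|e\|_\infty\le h. \tag{6}$$
The descent cone $K=\{e:\psi(e)\le0\}$ is polyhedral, and its polar is $K^\circ=\bigcup_{\theta\ge0}\theta\mathcal C$. As in [17], we consider
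$$\min_{e\in K}\ \|Ae-\epsilon\|_M. \tag{7}$$
This problem has a solution because $AK$ is closed. Its optimality conditions are
$$e\in K,\qquad g:=A^\top M(\epsilon-Ae)\in K^\circ,\qquad g^\top e=0. \tag{8}$$
All solutions share the same $Ae$ and $g$. If $\epsilon\in AK$, the solution set does not depend on $M$.

**Proposition 2.1.** *Suppose that $\epsilon\notin AK$, that (7) has a unique solution $e$, and that $\|e\|_\infty\le h$. Then $x_s+e$ is the unique solution of (2) for some $\mu>0$, and $\|x_s+e\|_1=\|x_s\|_1$.*

*Proof.* Since $g\ne0$, we have $g=\xi/\mu$ with $\xi\in\mathcal C$ and $\mu>0$. By (8), $\psi(e)=\xi^\top e=0$. Hence (6) gives $\|x_s+e\|_1=\|x_s\|_1=\xi^\top(x_s+e)$. Thus $\xi\in\partial\|x_s+e\|_1$, which is the optimality condition for (2).

Any solution $x$ of (2) has the same residual as $x_s+e$, and so the same $\ell_1$-norm. By (6), $x-x_s$ lies in $K$. It therefore solves (7) and equals $e$. □

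The solutions of (7) scale with $\epsilon$, so the condition $\|e\|_\infty\le h$ holds once the noise is scaled down far enough. In this sense (7) describes the low-noise error.

# 3 Two Shrinkage Operators

## 3.1 Shrinkage for the $\ell_1$-Term

Let $S_\nu=I-\Pi_{\nu\mathcal C}$. Thus $S_\nu(y)_i=y_i-\nu\operatorname{sgn}((x_s)_i)$ on the support of $x_s$, and $S_\nu(y)_i=s_\nu(y_i)$ elsewhere. For $p\in(0,1)$, define
$$D_p(\theta)=p(1+\theta^2)+(1-p)\,\mathbb E\,s_\theta(Z)^2,\qquad d(p)=\min_{\theta\ge0}D_p(\theta).$$
The function $d$ is the $\ell_1$ recovery threshold [2, 9]. It is continuous, satisfies $p\le d(p)<1$, and tends to $0$ with $p$.

Write $\kappa_n=k/n$, $D=D_{\kappa_n}$ and $d_n=d(\kappa_n)$. Direct calculation and Gaussian integration by parts give
$$\mathbb E|S_\theta(\zeta)|_n^2=D(\theta),\qquad \mathbb E\langle\zeta,S_\theta(\zeta)\rangle_n=a(\theta):=\kappa_n+(1-\kappa_n)\mathbb P(|Z|>\theta).$$

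**Lemma 3.1.** *For every $\theta\ge0$,*
$$D(\theta)-a(\theta)^2\ge\frac{d_n}{1-d_n}\,(1-a(\theta))^2 .$$

*Proof.* Both sides vanish at $\theta=0$. For $\theta>0$, write $a=a(\theta)<1$ and $c=(1-d_n)/(1-a)$. The vector $c(\zeta-S_\theta(\zeta))$ lies in $c\theta\mathcal C$, and $D(c\theta)$ is the normalized mean squared distance from $\zeta$ to that set. Hence
$$d_n\le\mathbb E|\zeta-c(\zeta-S_\theta(\zeta))|_n^2=1-2c(1-a)+c^2(1-2a+D(\theta))=d_n^2+c^2(D(\theta)-a^2).$$
Rearranging proves the claim. □

## 3.2 Shrinkage for the Loss

Fix $G$, and let $\tilde\ell(w)=\ell(G^{1/2}w)$. For $t\ge0$, define
$$T_t(w)=w-\arg\min_{w'}\big\{t\tilde\ell(w')+\tfrac12\|w'-w\|^2\big\}.$$
We use the following standard properties of proximal maps. We have $T_t(w)\in t\,\partial\tilde\ell(w-T_t(w))$. The map $T_t$ is non-expansive, depends continuously on $t$, and vanishes at $t=0$. Its Jacobian is almost everywhere symmetric, with eigenvalues in $[0,1]$.

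For $v\ge0$ and $w\sim N(0,vI+N)$, put
$$\Delta(t,v)=\tfrac1n\mathbb E\operatorname{div}T_t(w),\qquad B(t,v)=\mathbb E|T_t(w)|_n^2 .$$

**Lemma 3.2.**

*i. If $0<t\le t'$, then $\|T_{t'}(w)-T_t(w)\|^2\le\|T_{t'}(w)\|^2-\|T_t(w)\|^2$ for all $w$.*

*ii. The functions $\Delta$ and $B$ are continuous, $0\le\Delta\le m/n$, and $\Delta(t,v)^2\le\varphi_n(v)B(t,v)$.*

*iii. If $\ell$ is not constant and $t>0$, then $B(t,v)>0$.*

*Proof.* i. Let $t<t'$, $X=T_t(w)$ and $Y=T_{t'}(w)$. Monotonicity of $\partial\tilde\ell$ gives $(Y/t'-X/t)^\top(X-Y)\ge0$, that is,
$$(1/t-1/t')\,X^\top(Y-X)\ge\|Y-X\|^2/t'.$$
So $X^\top(Y-X)\ge0$, which is the claim.

ii. Integration by parts gives $\Delta=\mathbb E\langle T_t(w),(vI+N)^{-1}w\rangle_n$. The Cauchy–Schwarz inequality yields $\Delta^2\le\varphi_nB$, and dominated convergence, using i, yields continuity. The range of $\Delta$ follows from that of the Jacobian.

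iii. If $B=0$, then $T_t\equiv0$, so every point minimizes $\tilde\ell$. □

# 4 Error Analysis

## 4.1 The Exact Law for Quadratic Losses

Let $A_j$ consist of the first $j$ columns of $A$. For $1\le j<m$, the error of weighted least squares on those columns has norm
$$r_j(M)=\|(A_j^\top MA_j)^{-1}A_j^\top M\epsilon\|,$$
and we set $r_0(M)=0$. Let $V$ be the dimension of the face of $K$ whose relative interior contains $\Pi_K\zeta$. The probabilities $\mathbb P(V=j)$ are the intrinsic volumes of $K$. Let $\Theta=\Pi_K\zeta/\|\Pi_K\zeta\|$, with $0/0=0$.

**Theorem 4.1** (The quadratic case). *Under Assumption 1, let $M$ be any weighting. Almost surely on the event $\{\epsilon\notin AK\}$, problem (7) has a unique solution $e_M$. For every Borel set $\mathcal B\subset\mathbb R^n$,*
$$\mathbb P(\epsilon\notin AK,\ e_M\in\mathcal B)=\mathbb P(V<m,\ r_V(M)\,\Theta\in\mathcal B). \tag{9}$$

*Proof.* Let $F$ be a face of $K$ with span $\mathcal L$ of dimension $j<m$, and let $F'=K^\circ\cap\mathcal L^\perp$. Let $e_{\mathcal L}$ minimize $\|Ae-\epsilon\|_M$ over $\mathcal L$, and put $g_{\mathcal L}=A^\top M(\epsilon-Ae_{\mathcal L})\in\mathcal L^\perp$. Almost surely $e_{\mathcal L}$ is unique, $g_{\mathcal L}\ne0$, and $e_{\mathcal L}\ne0$ unless $j=0$.

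For orthogonal $Q$, the pair $(AQ,\epsilon)$ has the same law as $(A,\epsilon)$ and gives the same $M$. Consequently $\|e_{\mathcal L}\|$ has the law of $r_j(M)$. If $Q$ preserves $\mathcal L$, the substitution changes $(e_{\mathcal L},g_{\mathcal L})$ into $(Q^\top e_{\mathcal L},Q^\top g_{\mathcal L})$. Average over independent Haar transformations of $\mathcal L$ and $\mathcal L^\perp$. It follows that the directions of $e_{\mathcal L}$ and $g_{\mathcal L}$ are uniform in these subspaces, independent of each other and of $\|e_{\mathcal L}\|$.

These directions thus have the same joint law as those of $\Pi_{\mathcal L}\zeta$ and $\Pi_{\mathcal L^\perp}\zeta$. Moreover, $\Pi_K\zeta\in\operatorname{ri}F$ exactly when $\Pi_{\mathcal L}\zeta\in\operatorname{ri}F$ and $\Pi_{\mathcal L^\perp}\zeta\in F'$, and then $\Pi_K\zeta=\Pi_{\mathcal L}\zeta$. For the event $E_F=\{e_{\mathcal L}\in\operatorname{ri}F,\ g_{\mathcal L}\in F'\}$, we obtain
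$$\mathbb P(E_F,\ e_{\mathcal L}\in\mathcal B)=\mathbb P(\Pi_K\zeta\in\operatorname{ri}F,\ r_j(M)\Theta\in\mathcal B). \tag{10}$$

On $E_F$, the vector $e_{\mathcal L}$ satisfies (8) with a nonzero residual, so $\epsilon\notin AK$. Almost surely on $E_F$, the vector $g_{\mathcal L}$ lies in the interior of $F'$ relative to $\mathcal L^\perp$, so that $K\cap g_{\mathcal L}^\perp=F$. By (8), every solution then lies in $F$ and equals $e_{\mathcal L}$. In particular, the events $E_F$ are almost surely disjoint.

Conversely, suppose $\epsilon\notin AK$, and let $F$ be the face whose relative interior contains a solution. The nonzero vector $M(\epsilon-Ae)$ is orthogonal to $A(\operatorname{span}F)$. Almost surely this forces $\dim F<m$, and then $E_F$ occurs. Summing (10) over the faces proves (9). □

**Corollary 4.1** (Optimal weighting). *Under Assumption 1, for every weighting $M$ and every $s>0$,*
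$$\mathbb P(\epsilon\notin AK,\ \|e_M\|\le s)\le\mathbb P(\epsilon\notin AK,\ \|e_{\Sigma^{-1}}\|\le s).$$
*If $k<m$, the inequality is strict unless $M$ is almost surely a scalar multiple of $\Sigma^{-1}$.*

*Proof.* Let $P_M=(A_j^\top MA_j)^{-1}A_j^\top M$ and $P=P_{\Sigma^{-1}}$. Given $A$, the vector $P_M\epsilon$ is centered Gaussian with covariance
$$P\Sigma P^\top+(P_M-P)\Sigma(P_M-P)^\top .$$
Its squared norm is distributed as $\sum_i\lambda_iZ_i^2$, where the $\lambda_i$ are the ordered eigenvalues of this matrix and the $Z_i$ are independent standard normals. Each $\lambda_i$ is smallest for $M=\Sigma^{-1}$, so (9) gives the inequality.

The cone $K$ has faces of dimension $k$, so $\mathbb P(V=k)>0$. Equality therefore requires $P_M=P$ almost surely for $j=k$. Comparing kernels shows that $\Sigma M$ preserves the range of $A_k$. Given $G$, the law of that range has full support among the $k$-dimensional subspaces of $\mathbb R^m$. So $\Sigma M$ preserves all of them and is scalar. □

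## 4.2 A Sharp Lower Bound for Convex Losses

Corollary 4.1 concerns one tuning of $\mu$ and only quadratic losses. We remove both restrictions for large problems.

**Assumption 2.** *As $n\to\infty$, we have $m/n\to\delta$ and $k/n\to\kappa\in(0,1)$, with $d:=d(\kappa)<\delta<1$. With probability tending to one, the eigenvalues of $N$ lie in a fixed interval $[N_-,N_+]\subset(0,\infty)$. For each $v\ge0$, $\varphi_n(v)$ converges in probability to a constant $\varphi(v)$.*

The function $v\varphi(v)$ increases continuously and strictly from $0$ to $\delta$. Define $v^*$ and $R^*$ by
$$v^*\varphi(v^*)=d,\qquad R^*=(1-d)\,v^*. \tag{11}$$

**Theorem 4.2** (The general case). *Under Assumptions 1 and 2, let $0<R_0<R^*$. There is a constant $h_0$ with the following property. For any sequence of losses and any sequence of signals with $h\ge h_0$, with probability tending to one, every solution $\hat x$ of (3), for every $\mu>0$, satisfies*
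$$\|\hat x-x_s\|^2> R_0\,n .$$

The proof occupies Section 5. To show that the bound is attained, we need a random matrix calculation, which is carried out in the Appendix.

**Lemma 4.1.** *Under Assumptions 1 and 2, if $j/n\to d$, then $r_j(\Sigma^{-1})^2/n\to R^*$ in probability. If $A$ has independent $N(0,1/n)$ entries and $\sigma_1,\sigma_2$ are fixed, then also, in probability,*
$$\frac{r_j(I)^2}{n}\to R_I:=d\sigma_1^2+\frac{d\,\big((1-d)\sigma_1^2+\sigma_2^2\big)}{\delta-d}.$$

**Theorem 4.3.** *Under Assumptions 1 and 2, let $M=\Sigma^{-1}$ and $h/\sqrt{\log n}\to\infty$. With probability tending to one, there is a $\mu>0$ for which (2) has a unique solution $\hat x$ and $\|\hat x\|_1=\|x_s\|_1$. For this solution, $\|\hat x-x_s\|^2/n\to R^*$ in probability.*

*In the Gaussian case of Lemma 4.1, the same holds for $M=I$, with limit $R_I$.*

*Proof.* Since $\Pi_K=I-\Pi_{K^\circ}$, we have $\Pi_K\zeta=S_\theta(\zeta)$, where $\theta$ minimizes $|S_\theta(\zeta)|_n^2$. This convex function of $\theta$ converges pointwise in probability to the coercive function $D_\kappa$. Hence $|\Pi_K\zeta|_n^2\to d$. Given $V$, the variable $\|\Pi_K\zeta\|^2$ is $\chi^2_V$, by the description of $\Pi_K\zeta$ preceding (10). So $V/n\to d<\delta$.

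Next, $\theta\sqrt k\le\|\Pi_{K^\circ}\zeta\|\le\|\zeta\|$ and $\|\Pi_K\zeta\|_\infty\le\|\zeta\|_\infty+\theta$. Therefore $\|\Theta\|_\infty=O_P(\sqrt{(\log n)/n})$.

Theorem 4.1 and Lemma 4.1 now show that $\mathbb P(\epsilon\notin AK)\to1$, that $|e_M|_n^2$ has the stated limit, and that $\|e_M\|_\infty=O_P(\sqrt{\log n})$. Proposition 2.1 completes the proof. □

## 4.3 Discussion

Theorem 4.2 holds for all $\mu$ at once. It therefore covers every rule for stopping along the exact solution path, including rules that know $x_s$. By exact penalization with $\ell(r)=\max\{\|r\|_M-c,0\}$, it also covers basis pursuit and its residual-constrained variant. It is in particular a lower bound on the worst-case error over $k$-sparse signals.

Some condition on $h$ is necessary, since a very small signal is estimated well by zero. We do not claim that $\Sigma^{-1}$ is optimal for signals comparable in size to the noise. The theorems also do not cover de-biasing, losses that use $A$ beyond $AA^\top$, or partial DCT matrices.

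# 5 Proof of the Lower Bound

We construct a vector $e$ with $|e|_n^2$ close to a number $R>R_0$, such that a negative multiple of $e$ is nearly a subgradient of the objective at $x_s+e$. Convexity then keeps every minimizer nearly as far from $x_s$ as $x_s+e$ is.

We condition on $G$. By passing to almost surely convergent subsequences, it suffices to treat deterministic sequences $G$ that satisfy Assumption 2. Define $v_n^*$ and $R_n^*$ by (11) with $\varphi_n$ and $d_n$, so that $R_n^*\to R^*$. Fix $R\in(R_0,R^*)$, and take $n$ large.

If $\ell$ is constant, then $\hat x=0$, and the theorem holds once $\kappa h_0^2>R_0$. We therefore assume that $\ell$ is not constant. Constants $C$ below depend only on $R$ and the limiting quantities in Assumption 2.

## 5.1 Choice of Parameters

Given $\mu>0$, $\theta\ge0$ and $\alpha\in[0,1)$, put
$$a=a(\theta),\qquad \tau^2=\frac R{D(\theta)},\qquad \nu=\theta\tau,\qquad v=\frac{\tau^2(D(\theta)-a^2)}{(1-\alpha)^2},\qquad t=\frac{\mu a\nu}{1-\alpha}. \tag{12}$$
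The next lemma is where the inequality $R<R^*$ is used.

**Lemma 5.1.** *There is an $\eta\in(0,1)$, independent of $n$, $\ell$ and $\mu$, such that for all large $n$ and every $\mu>0$, some $\theta>0$ and $\alpha\in[0,(1-\eta)a]$ satisfy*
$$\Delta(t,v)=\alpha,\qquad B(t,v)=a^2\tau^2+\alpha^2v. \tag{13}$$

*Proof.* Write $\alpha=\lambda a(\theta)$. On a rectangle $(\theta,\lambda)\in[0,\bar\theta]\times[0,1-\eta]$, consider the continuous functions
$$f_1=\Delta-\alpha,\qquad f_2=a^2\tau^2+\alpha^2v-B .$$
On the edge $\lambda=0$ we have $f_1\ge0$. On the edge $\theta=0$ we have $t=0$ and $f_2=R>0$. We claim that, for suitable $\eta$ and $\bar\theta$,
$$f_1\ge0\ \Longrightarrow\ f_2<0\qquad\text{on the other two edges.} \tag{14}$$

*The edge $\lambda=1-\eta$.* Let $J(v)=1/\varphi_n(v)-v$. The function $1/\varphi_n$ is a multiple of a harmonic mean of affine functions, so it is concave. Its derivative is at least $n/m$, by the Cauchy–Schwarz inequality. Thus $J$ is concave and increasing, and
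$$J(0)\ge N_-,\qquad J(v_n^*)=v_n^*(1-d_n)/d_n.$$
Put $v_0=\tau^2d_n/(1-d_n)$. Since $\tau^2\le R/d_n$, we have $v_0/v_n^*\le R/R_n^*<1$. Concavity gives
$$J(v_0)\ge\tau^2+(1-R/R_n^*)N_- .$$

Suppose $f_1\ge0$. Then $\alpha\le m/n$, so
$$1-a=1-\alpha-\eta a\ge(1-\eta')(1-\alpha),\qquad \eta':=\eta/(1-m/n).$$
Take $\eta$ small enough that $\eta'<1$. Lemma 3.1 gives $v\ge(1-\eta')^2v_0$, and hence $J(v)\ge(1-\eta')^2J(v_0)$. By Lemma 3.2,
$$B-\alpha^2v\ge\alpha^2J(v)\ge a^2(1-\eta')^4\big(\tau^2+(1-R/R_n^*)N_-\big).$$
Since $\tau^2\le R/d_n$, the right side exceeds $a^2\tau^2$ for a sufficiently small fixed $\eta$. So $f_2<0$.

*The edge $\theta=\bar\theta$.* If $f_1\ge0$, then $\alpha^2v\le v\varphi_n(v)B\le(m/n)B$. Thus $f_2\le\tau^2-(1-m/n)B$. As $\theta\to\infty$, we have $\tau\to0$ and $\nu\to\sqrt{R/\kappa_n}$. Meanwhile $t\ge\mu\kappa_n\nu$ and $v\in[0,R/\eta^2]$. By Lemma 3.2, $B$ stays bounded away from zero. This proves (14) for a large $\bar\theta$, which may depend on $n$, $\ell$ and $\mu$.

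By Brouwer's theorem, some point $(\theta,\lambda)$ equals the projection of $(\theta+f_2,\lambda+f_1)$ onto the rectangle. At this point $f_1\ge0$, because $f_1<0$ would force $\lambda=0$. Likewise $f_2\ge0$, because $f_2<0$ would force $\theta=0$. By (14), $\theta<\bar\theta$ and $\lambda<1-\eta$. Hence $f_1=f_2=0$, and so $\theta>0$. □

For each $\mu$, fix one such choice. Since $\alpha=\Delta\le m/n$ and $D(\theta)\ge\kappa_n(1+\theta^2)$,
$$\tau,\quad \nu,\quad v,\quad 1/a,\quad 1/(1-\alpha),\quad B(t,v)\quad\text{are all at most }C. \tag{15}$$

## 5.2 A Fixed-Point Equation

For $u\in\mathbb R^n$, let $\mathcal T_t(u)\in\mathbb R^n$ be $T_t((u_1,\dots,u_m)-z)$ followed by $n-m$ zeros. Define
$$\Phi(y)=\frac{S_\nu(y)-ay}{1-\alpha},\qquad \Psi(u)=\frac{\alpha u-\mathcal T_t(u)}a,\qquad r(y)=a\big(y-O^\top\Psi(O\Phi(y))\big).$$

**Lemma 5.2.** *Let $|y|_n\le C$ and $e=S_\nu(y)$, and assume $h\ge1$ and $|r(y)|_n\le1$. If $x_s+\hat e$ solves (3) and $|\hat e|_n^2\le R$, then*
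$$\langle e,e-\hat e\rangle_n\le C\big(|r(y)|_n+1/h\big).$$

*Proof.* Let $f(e)=\ell(Ae-\epsilon)=\tilde\ell(Ue-z)$. Put $q=\Phi(y)$ and $e'=q-O^\top\mathcal T_t(Oq)$. Then $e-e'=r(y)$ and $q-e'\in t\,\partial f(e')$. Multiplying the inclusion by $(1-\alpha)/a$ gives
$$\frac\alpha a\,e-y+\frac{1-\alpha}a\,r(y)\in\nu\mu\,\partial f(e').$$

Put $e''=s_\nu(x_s+y)-x_s$, so that $y-e''\in\nu\,\partial\|x_s+e''\|_1$. The entries $e''_i$ and $e_i$ differ by at most $2\nu$, and they agree unless $|y_i|+\nu>h$. Hence $|e''_i-e_i|\le2\nu(|y_i|+\nu)/h$, and $|e''-e|_n\le C/h$.

By optimality, some $\xi\in\partial\|x_s+\hat e\|_1$ satisfies $-\xi\in\mu\,\partial f(\hat e)$. Note that $|\xi|_n\le1$. Monotonicity of the two subdifferentials yields
$$\langle y-e''-\nu\xi,\ e''-\hat e\rangle_n\ge0,\qquad \Big\langle \frac\alpha ae-y+\frac{1-\alpha}ar(y)+\nu\xi,\ e'-\hat e\Big\rangle_n\ge0 .$$
All vectors here have bounded normalized norm. Replace $e'$ and $e''$ by $e$, and add the inequalities, to obtain
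$$(1-\alpha/a)\langle e,e-\hat e\rangle_n\le C(|r(y)|_n+1/h).$$
Finally, $1-\alpha/a\ge\eta$. □

## 5.3 Approximate Fixed Points

**Lemma 5.3.** *Let $\iota\in(0,1)$ and $\mu>0$, and let $t'\ge t$ satisfy $B(t',v)\le B(t,v)+1$. With probability at least $1-p_n$, there is a vector $y$ such that, with $u=O\Phi(y)$,*
$$|y|_n\le\tau+1,\qquad \big||S_\nu(y)|_n^2-R\big|\le\iota,\qquad |r(y)|_n\le\iota,$$
$$|\mathcal T_{t'}(u)|_n^2-|\mathcal T_t(u)|_n^2\le B(t',v)-B(t,v)+\iota .$$
*Here $p_n\to0$, and $p_n$ depends on $\iota$ but not on $\ell$, $\mu$ or $t'$.*

*Proof.* **Step 1: Gaussian inputs.** From (12), (13) and integration by parts,
$$\begin{aligned}
\mathbb E\langle\zeta,\Phi(\tau\zeta)\rangle_n&=0,&\mathbb E|\Phi(\tau\zeta)|_n^2&=v,\qquad \mathbb E|S_\nu(\tau\zeta)|_n^2=R,\\
\mathbb E\langle\zeta,\Psi(\sqrt v\zeta)\rangle_n&=0,&\mathbb E|\Psi(\sqrt v\zeta)|_n^2&=\tau^2 .
\end{aligned} \tag{16}$$
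Expectations involving $\Psi$ include $z$. The Jacobians of $S_\nu$ and $\mathcal T_t$ are symmetric with eigenvalues in $[0,1]$. At these inputs their mean normalized traces are $a$ and $\alpha$. Therefore
$$\tfrac1n\mathbb E\|\nabla\Phi\|_F^2\le K_1:=\frac{a(1-a)}{(1-\alpha)^2},\qquad \tfrac1n\mathbb E\|\nabla\Psi\|_F^2\le K_2:=\frac{\alpha(1-\alpha)}{a^2},$$
and $K_1K_2\le\alpha/a\le1-\eta$.

Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Every Lipschitz map $F$ satisfies
$$\mathbb E|F(\zeta)-F(\zeta')|_n^2\le\tfrac1n\mathbb E\|\nabla F(\zeta)\|_F^2\cdot\mathbb E|\zeta-\zeta'|_n^2 . \tag{17}$$
This follows from the Hermite expansion of $F$ and the inequality $1-\varrho^j\le j(1-\varrho)$. For $\Psi$, we apply it conditionally on $z$.

**Step 2: the iteration.** Fix an integer $j_0$ with $4\tau^2(1-\eta)^{j_0}\le\iota^2/2$. By (15), it can be chosen independently of $n$, $\ell$ and $\mu$. Take a new standard Gaussian vector $\zeta^0$, and set
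$$y^0=\tau\zeta^0,\qquad u^j=O\Phi(y^j),\qquad y^{j+1}=O^\top\Psi(u^j),\qquad 0\le j\le j_0 .$$

We reveal $O$ only as it is needed. At each moment we know a list of vectors, orthonormal for $\langle\cdot,\cdot\rangle_n$, and the list of their images under $O$. To compute $u^j$, append to the first list one unit *query* vector, orthogonal to that list, so that the span contains $\Phi(y^j)$. Then reveal its image, the *answer*.

By invariance of Haar measure, the answer is conditionally uniform among unit vectors orthogonal to the second list. It can be generated by projecting and normalizing a standard Gaussian vector $\chi^j$ independent of the past. The lists have bounded length, so the answer is within $o_P(1)$ of $\chi^j$ in $|\cdot|_n$.

To compute $y^{j+1}$, proceed in the same way with the lists interchanged. The answer is within $o_P(1)$ of a new standard Gaussian vector $\zeta^{j+1}$. The vectors $z,\zeta^0,\chi^0,\zeta^1,\chi^1,\dots$ are independent.

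**Step 3: a uniform law of large numbers.** Write $\zeta(c)=\sum_ic_i\zeta^i$ and $\chi(c)=\sum_ic_i\chi^i$. Consider the vectors
$$\zeta(c),\quad \Phi(\zeta(c)),\quad S_\nu(\zeta(c)),\quad \chi(c),\quad \Psi(\chi(c)),\quad \mathcal T_t(\chi(c)),\quad \mathcal T_{t'}(\chi(c)),$$
with $c$ in a bounded set. Each is a Lipschitz function of the Gaussian vectors above, including $N^{-1/2}z$. By (15), (16) and the hypothesis on $t'$, the Lipschitz constants and the means of $|\cdot|_n^2$ are uniformly bounded.

The Gaussian Poincaré inequality therefore gives variance $O(1/n)$ for the normalized inner product of any two of these vectors. Such inner products are Lipschitz in the coefficients, with constants that are $O_P(1)$. Using a finite net, we conclude that they are within $o_P(1)$ of their means uniformly in the coefficients. We may thus substitute random coefficients. All of these estimates are uniform in $\ell$, $\mu$ and $t'$.

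**Step 4: induction.** We claim that there are random coefficients with $\|c^j\|=\tau$ and $\|\tilde c^{\,j}\|=\sqrt v$ such that
$$|y^j-\zeta(c^j)|_n=o_P(1),\qquad |u^j-\chi(\tilde c^{\,j})|_n=o_P(1). \tag{18}$$
The claim for $y^0$ is immediate. Assume it for $y^j$.

For deterministic $c$ with $\|c\|=\tau$, each $\zeta^i$ is a multiple of $\zeta(c)$ plus an independent centered vector. So (16) gives $\mathbb E\langle\zeta^i,\Phi(\zeta(c))\rangle_n=0$. By Step 3, the components of $\Phi(y^j)$ along the answers in the first list are $o_P(1)$, and $|\Phi(y^j)|_n^2=v+o_P(1)$.

The other members of the first list are queries, which $O$ maps to within $o_P(1)$ of the $\chi^i$. After an $o_P(1)$ adjustment of the coefficients, this proves (18) for $u^j$. The same argument, with the second line of (16), proves it for $y^{j+1}$.

**Step 5: contraction.** Combining (17), (18) and Step 3, we obtain for $j\ge1$
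$$|u^j-u^{j-1}|_n^2\le K_1|y^j-y^{j-1}|_n^2+o_P(1),\qquad |y^{j+1}-y^j|_n^2\le K_2|u^j-u^{j-1}|_n^2+o_P(1).$$
Hence $|y^{j_0+1}-y^{j_0}|_n^2\le4\tau^2(1-\eta)^{j_0}+o_P(1)$. Take $y=y^{j_0}$, for which $r(y)=a(y^{j_0}-y^{j_0+1})$. The remaining assertions follow from (16), (18) and Step 3. □

## 5.4 Proof of Theorem 4.2

Let $\iota>0$ be small. By (15), the values $\mu>0$ can be divided into a number of classes bounded in terms of $\iota$, such that each of $a,\alpha,\tau,\nu,\sqrt v$ varies by at most $\iota$ within a class.

Take $\mu_1,\mu_2$ in one class, with parameters indexed accordingly and $t_1\le t_2$. By (13), $|B(t_2,v_2)-B(t_1,v_1)|\le C\iota$. Since $T_{t_2}$ is non-expansive, $\sqrt{B(t_2,v)}$ is $1$-Lipschitz in $\sqrt v$. So
$$B(t_2,v_1)-B(t_1,v_1)\le C\iota .$$
Apply Lemma 5.3 to $\mu_1$ with $t'=t_2$, obtaining $y$ and $u$. By Lemma 3.2.i, every $t\in[t_1,t_2]$ satisfies
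$$|\mathcal T_t(u)-\mathcal T_{t_1}(u)|_n^2\le|\mathcal T_{t_2}(u)|_n^2-|\mathcal T_{t_1}(u)|_n^2\le C\iota .$$

Now let $\mu$ be any member of the class whose parameter $t$ lies in $[t_1,t_2]$. With the parameters of $\mu$, the same vector $y$ satisfies
$$|r(y)|_n\le C\sqrt\iota,\qquad \big||e|_n^2-R\big|\le C\iota,\qquad\text{where }e=S_\nu(y).$$
If a solution $x_s+\hat e$ of (3) had $|\hat e|_n^2\le R_0$, Lemma 5.2 would give
$$|e|_n\big(|e|_n-\sqrt{R_0}\big)\le C(\sqrt\iota+1/h).$$
Because $R>R_0$, this is impossible for a sufficiently small fixed $\iota$ and a sufficiently large $h_0$.

The sets of $\mu$ just treated exhaust the class along an increasing sequence of intervals $[t_1,t_2]$. The corresponding failure events increase, and each has probability at most $p_n$. The failure probability for the whole class is thus at most $p_n$. A union bound over the classes completes the proof. □

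# 6 Selection of $M$ and $\mu$

## 6.1 The Cost of Omitting the Weighting

**Corollary 6.1.** *Let $A$ have independent $N(0,1/n)$ entries, let $\sigma_1,\sigma_2$ be fixed, and let $m/n\to\delta$ and $k/n\to\kappa\in(0,1)$ with $d(\kappa)<\delta<1$. Then Assumption 2 holds. If $R_-\le R_+$ are the roots of (4), then*
$$R^*=R_+,\qquad R_I=R_++R_-,\qquad \frac{R_I}{R^*}\le1+\frac{\delta-d}{1-d}<2 .$$
*The first inequality is an equality when $\sigma_2=0$.*

*Proof.* The extreme eigenvalues of $G$ converge to $(1\pm\sqrt\delta)^2$. By the Marchenko–Pastur law, for $u\ge0$ the quantity $\frac1n\operatorname{tr}G(G+uI)^{-1}$ converges to the solution $T\in(0,\delta]$ of
$$(\delta-T)(1-T)=uT.$$
So Assumption 2 holds, with $\varphi(v)=T/(v+\sigma_1^2)$ at $u=\sigma_2^2/(v+\sigma_1^2)$ for $v>0$.

At $v=v^*$, equation (11) gives $T=d(1+\sigma_1^2/v^*)$ and $uT=d\sigma_2^2/v^*$. Substituting $v^*=R^*/(1-d)$ yields (4), and $T<1$ yields $R^*>d\sigma_1^2$.

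The left side of (4) minus the right side is nonpositive at both zeros of the left side. Hence
$$R_-\le d\sigma_1^2\le\frac{d(1-d)\sigma_1^2}{\delta-d}\le R_+,$$
and the outer inequalities are equalities when $\sigma_2=0$. In particular $R^*=R_+$. Expanding (4) shows that its roots sum to $R_I$, and the bound on the ratio follows. □

## 6.2 The $\chi^2$ Rule for $\mu$

For $M=\Sigma^{-1}$, the rule in [11, (68)] reads $\mu^2=n\lambda_{\max}(N)/\chi^2$ in our notation, where $\chi^2$ is a fixed-level quantile of the $\chi^2_m$ law.

**Proposition 6.1.** *Under Assumptions 1 and 2, with this $M$ and $\mu$ and any sequence of signals, with probability tending to one every solution of (2) satisfies*
$$\|\hat x-x_s\|^2\ge0.15\,N_-^2\,\varphi(0)\,n .$$

*Proof.* Put $w=U^\top N^{-1}z$ and $H=U^\top N^{-1}U$. Optimality gives $\|w-H(\hat x-x_s)\|_\infty\le1/\mu$. Since $\|H\|\le1/N_-$, it follows that
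$$\|\hat x-x_s\|\ge N_-\|s_{1/\mu}(w)\|.$$
The direction of $w$ is uniform, and $|w|_n^2\to\varphi(0)$. Also $\mu^{-2}\le\varphi(0)+o_P(1)$, because $\chi^2/m\to1$. Hence $|s_{1/\mu}(w)|_n^2\ge\varphi(0)\,\mathbb E s_1(Z)^2-o_P(1)$, and $\mathbb E s_1(Z)^2>0.15$. □

This bound does not depend on $\kappa$, whereas $R^*\to0$ as $\kappa\to0$. For the signals of Theorem 4.3, the rule therefore loses an unbounded factor. This is consistent with the observation in [11, Section 7.5] that it selects too large a $\mu$ for very sparse signals.

## 6.3 Comparison with Reported Errors

The experiments in [11, Tables 4 and 5] use $\delta=0.5$ and nonzero entries of variance $4$. A normalized squared error $R$ thus corresponds to a relative error $\sqrt{R/(4\kappa)}$. In the runs below $\sigma_2$ is negligible, and $d(0.05)\approx0.204$, $d(0.1)\approx0.329$.

| $\sigma_1$ | $\kappa$ | Weighting | From Corollary 6.1 | Reported in [11] |
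|---|---|---|---|---|
| 1E-2 | 0.05 | $\Sigma^{-1}$ | 1.66E-2 | 1.7E-2 |
| 1E-2 | 0.05 | multiple of $I$ | 1.94E-2 | 1.9E-2 |
| 5E-3 | 0.05 | $\Sigma^{-1}$ | 8.3E-3 | 8.9E-3 |
| 5E-3 | 0.10 | $\Sigma^{-1}$ | 9.0E-3 | 9.2E-3 |

The comparison is only an illustration. Those runs use $\chi^2$ rules for $\mu$, inexact solves and signals with some small entries, so they do not meet our hypotheses exactly.

# 7 Conclusions

For rotation-invariant measurements at low noise, the weighting of Hale, Yin and Zhang is optimal in two senses. Among weightings determined by $AA^\top$, it gives the stochastically smallest error in the cone problem, in every dimension. In the proportional limit of Assumption 2, no convex loss determined by $AA^\top$, with any $\mu$, improves on its tuned error. Within this class, the available improvement lies in the choice of $\mu$. The best loss for signals comparable in size to the noise is not determined here.

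# A Appendix

### Proof of Lemma 4.1

We use the following bound [8]. With probability at least $1-2e^{-s^2/2}$, all singular values of a $p\times j$ standard Gaussian matrix, $p\ge j$, lie within $\sqrt j+s$ of $\sqrt p$. We also use the fact that a centered Gaussian vector in $\mathbb R^j$ with covariance $\Gamma$ has squared norm $\operatorname{tr}\Gamma+O_P(\sqrt j\,\|\Gamma\|)$.

*The weighting $\Sigma^{-1}$.* Given $A$, the covariance is $\Gamma=(U_j^\top N^{-1}U_j)^{-1}$, where $U_j$ consists of the first $j$ columns of $U$. Condition on $G$. Since the law of $U$ is invariant under left rotations, we may take $N=\operatorname{diag}(N_1,\dots,N_m)$.

Represent $U_j$ as the first $m$ rows of $X(X^\top X)^{-1/2}$, where $X$ is an $n\times j$ standard Gaussian matrix with rows $x_i^\top$. With $W=\sum_{i\le m}x_ix_i^\top/N_i$,
$$\Gamma=(X^\top X)^{1/2}W^{-1}(X^\top X)^{1/2},\qquad \operatorname{tr}\Gamma=\sum_{i=1}^nx_i^\top W^{-1}x_i .$$
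Let $W_i$ be $W$ without its $i$th term, with $W_i=W$ for $i>m$. Because $d<\delta$, with probability tending to one $\|W_i^{-1}\|\le C/n$ for all $i$, and $\|\Gamma\|\le C$.

Put $\hat v=\operatorname{tr}W^{-1}$. The matrix $W_i^{-1}-W^{-1}$ has rank at most one and lies between $0$ and $W_i^{-1}$. So $\operatorname{tr}W_i^{-1}=\hat v+O(1/n)$. Since $x_i$ is independent of $W_i$, Bernstein's inequality and a union bound give
$$\max_i|x_i^\top W_i^{-1}x_i-\hat v|=o_P(1).$$
By the Sherman–Morrison formula, uniformly in $i$,
$$x_i^\top W^{-1}x_i=o_P(1)+\begin{cases}\hat vN_i/(N_i+\hat v),& i\le m,\\ \hat v,& i>m.\end{cases}$$

The identity $\sum_{i\le m}x_i^\top W^{-1}x_i/N_i=j$ now gives $\hat v\varphi_n(\hat v)\to d$. Hence $\hat v\to v^*$, and
$$\tfrac1n\operatorname{tr}\Gamma=\hat v\big(1-\hat v\varphi_n(\hat v)\big)+o_P(1)\to v^*(1-d)=R^*.$$

*The weighting $I$.* Write $A=[A_j,\ A']$ and $A_j^\dagger=(A_j^\top A_j)^{-1}A_j^\top$. Given $A$, the covariance is
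$$\Gamma=\sigma_1^2I+\sigma_1^2(A_j^\dagger A')(A_j^\dagger A')^\top+\sigma_2^2(A_j^\top A_j)^{-1},$$
and $\|\Gamma\|=O_P(1)$. The calculation of $\hat v$ above, with all $N_i=1$, gives
$$\tfrac1n\operatorname{tr}(A_j^\top A_j)^{-1}\to \frac{d}{\delta-d}.$$
Given $A_j$, the variable $\|A_j^\dagger A'\|_F^2$ has mean $(1-j/n)\operatorname{tr}(A_j^\top A_j)^{-1}$ and variance $O_P(1)$. Therefore $\frac1n\operatorname{tr}\Gamma\to R_I$. □
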